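# Combining Multiple Heuristics by Pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sayag, Fine and Mansour showed that, given the positive costs of $k$ heuristics on $n$ problem instances, an optimal resource sharing schedule can be found in time $O(n\log n)$ for $k=2$ and $O(n^{k-1})$ for constant $k\ge3$. Their argument constructs and traverses a hyperplane arrangement. We give a short, self-contained proof that uses only the Cauchy–Schwarz inequality, sorting, and a pivot step on the cost matrix. As in the original, time is measured in exact operations on real numbers, including square roots. The proof gives the bound $O(k^2n\log n+k^2n^{k-1})$ with an absolute constant, and needs no general position assumption.

## 1 Introduction

Solvers for a hard problem such as SAT often have complementary strengths, so it can pay to run several of them side by side and stop when the first one finishes. One must then decide what fraction of the processor each solver receives. A natural rule is to measure all $k$ solvers on $n$ training instances and choose the fixed fractions that minimize the total time.

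Sayag, Fine and Mansour [7] call such a choice a *resource sharing schedule*. Their main theorem [7, Theorem 3] states that an optimal one can be found in time $O(n\log n)$ for $k=2$ and $O(n^{k-1})$ for constant $k\ge3$. They cut the simplex of schedules by $O(k^2n)$ hyperplanes and invoke theorems from computational geometry to bound the arrangement and construct its incidence graph. They then traverse a second graph to update the cost function, and minimize over every face.

We prove this theorem without any of that machinery. The main step is to eliminate the last column $m$ of a cost matrix $M$ by choosing a row $r$ and setting

$$M_{i,j}\ \leftarrow\ \min\left(M_{i,j},\ \frac{M_{i,m}\,M_{r,j}}{M_{r,m}}\right).$$

Trying all $n$ rows at each step leads to $n^{k-2}$ matrices with two columns, and each of these is handled by a linear scan. As a by-product, the factor exponential in $k$ that is hidden in the time bound of [7] becomes $k^2$, and the memory is linear in $n$.

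Petrik and Zilberstein [6] studied resource sharing independently of [7]. The idea of searching over assignments of instances to heuristics, with the best shares for each assignment given in closed form, is due to them. The case of two heuristics is essentially as in [7]. Our contribution is the reduction from $k$ columns to two (Lemmas 6 and 7). Later work of Streeter, Golovin and Smith [8] concerns task switching schedules, which we do not treat.

A related enumeration problem arises in fair division. Brânzei and Sandomirskiy [2] and Garg, Sharma and Wu [5] avoid arrangements by choosing one threshold for each pair of agents. This is elementary, but it gives the exponent $\binom k2$ in place of $k-1$. After taking logarithms, the assignments we need are the full-dimensional cells of a tropical hyperplane arrangement [1,4]. The pivot is a $(\min,\times)$ analogue of Gaussian elimination, of the kind used for path problems [3]. Eliminating a variable by trying its breakpoints is a standard idea in quantifier elimination [9]. The proof relies on no result from these papers.

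Section 2 fixes the model and notation. Section 3 states the theorem and proves it in full.

## 2 Model

Write $[n]=\{1,\dots,n\}$. The input is a *processing cost matrix* $\mathcal T=[\tau_{i,h}]$ with $n$ rows and $k\ge2$ columns, where $\tau_{i,h}>0$ is the cost of heuristic $h$ on instance $i$. A *schedule* is a point of $\triangle_k=\{s\in\mathbb R^k: s\ge0,\ \sum_h s_h=1\}$. Its cost is

$$cost_{rs}(\mathcal T,s)=\sum_{i=1}^n\ \min_{h\in[k]}\frac{\tau_{i,h}}{s_h},$$

where $\tau_{i,h}/0=\infty$. We seek a schedule of least cost. Arithmetic operations, comparisons and square roots take unit time. Square roots are also used in [7], already for $k=2$.

An *assignment* is any map $\sigma:[n]\to[k]$. Its *loads*, its *value* and its *schedule* are

$$A_h=\sum_{i:\,\sigma(i)=h}\tau_{i,h},\qquad V(\sigma)=\Big(\sum_{h=1}^k\sqrt{A_h}\Big)^2,\qquad s^\sigma_h=\sqrt{A_h/V(\sigma)}.$$

Note that $s^\sigma\in\triangle_k$. Loads always refer to the original matrix $\mathcal T$.

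## 3 Resource Sharing Scheduler

**Theorem 1.** *For every $n\times k$ matrix $\mathcal T$ of positive costs, with $k\ge2$, an optimal resource sharing schedule can be found in time $O(k^2n\log n+k^2n^{k-1})$ and space $O(k^2n)$, with absolute implied constants. In particular, the time is $O(n\log n)$ for $k=2$ and $O(n^{k-1})$ for every constant $k\ge3$.*

**Algorithm overview:** We list assignments and return the schedule of one with the least value. It suffices that the list contain every assignment produced by a positive schedule without ties, and extra assignments do no harm. With two columns, such a list comes from sorting the rows. With more columns, we pivot and recurse, using labels to remember which heuristic each entry came from.

**Definition 2.** A *labelled matrix* is a positive $n\times m$ matrix $M$ in which each entry carries a label from $[k]$. A positive vector $s\in\mathbb R^m$ *induces* the assignment $\sigma$ if, in every row $i$, a unique column $j$ minimizes $M_{i,j}/s_j$, and that entry has label $\sigma(i)$. Let $\Sigma(M)$ be the set of all induced assignments.

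We regard $\mathcal T$ as a labelled matrix by giving $\tau_{i,h}$ the label $h$.

**Lemma 3.** *If $\sigma^*$ minimizes $V$ over a set of assignments containing $\Sigma(\mathcal T)$, then $s^{\sigma^*}$ is an optimal schedule.*

*Proof.* For any assignment $\sigma$, charging instance $i$ to heuristic $\sigma(i)$ gives

$$cost_{rs}(\mathcal T,s^\sigma)\le\sum_{h:\,A_h>0}\frac{A_h}{s^\sigma_h}=V(\sigma).$$

If a schedule $s$ induces $\sigma$, then Cauchy–Schwarz gives

$$cost_{rs}(\mathcal T,s)=\Big(\sum_h\frac{A_h}{s_h}\Big)\Big(\sum_h s_h\Big)\ge V(\sigma)\ge V(\sigma^*)\ge cost_{rs}(\mathcal T,s^{\sigma^*}).$$

Every schedule with no zero shares and no ties induces an assignment, and such schedules are dense in $\triangle_k$. The cost equals $\sum_i 1/\max_h(s_h/\tau_{i,h})$, which is continuous on $\triangle_k$. Hence $cost_{rs}(\mathcal T,s)\ge cost_{rs}(\mathcal T,s^{\sigma^*})$ for all schedules $s$. ∎

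**Two Heuristics:** To *test* an assignment means to compute its loads and value, and to save them if the value is the least seen so far.

**Lemma 4.** *Given a labelled matrix $M$ with two columns, and its rows sorted by $M_{i,1}/M_{i,2}$, one can test a set of assignments containing $\Sigma(M)$ in time $O(kn)$.*

*Proof.* Column 1 is the unique minimizer in row $i$ exactly when $M_{i,1}/M_{i,2}<s_1/s_2$. So an induced assignment takes its labels from column 1 on a prefix of the sorted rows, and from column 2 on the rest. Test all $n+1$ prefixes in order. The loads for the empty prefix take time $O(n+k)$. Each further prefix reassigns at most one instance, so its loads and value take time $O(k)$. ∎

Lemmas 3 and 4 settle the case $k=2$.

**Eliminating a Column:** Suppose we increase the weight of the last column until it is about to win a new row $r$. Its weight is then determined by $r$ and the other weights. Substituting this expression gives the following operation.

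**Definition 5.** Let $M$ be a labelled matrix with $m\ge3$ columns, and let $r\in[n]$. The *pivot* $M^r$ is the $n\times(m-1)$ matrix

$$M^r_{i,j}=\min(M_{i,j},\,C_{i,j}),\qquad\text{where}\quad C_{i,j}=\frac{M_{i,m}\,M_{r,j}}{M_{r,m}}.$$

This entry takes the label of $M_{i,m}$ if $C_{i,j}<M_{i,j}$, and keeps the label of $M_{i,j}$ otherwise.

**Lemma 6.** *Every $\sigma\in\Sigma(M)$ either is the sequence of labels in the last column of $M$, or belongs to $\Sigma(M^r)$ for some $r\in[n]$.*

*Proof.* Let $s$ induce $\sigma$. Let $j(i)$ be the minimizing column of row $i$, and let $c_i=M_{i,j(i)}/s_{j(i)}$. Put $I=\{i:j(i)<m\}$. If $I$ is empty, the first alternative holds. Otherwise let

$$t=\min_{i\in I}\ M_{i,m}/c_i,$$

let $r\in I$ attain this minimum, and put $p=j(r)$. Since $p$ is the unique minimizer in row $r$, we have $t>s_m$ and, for all $i$ and all $j<m$,

$$\frac{C_{i,j}}{s_j}=\frac{M_{i,m}}{M_{r,m}}\cdot\frac{M_{r,j}}{s_j}\ \ge\ \frac{M_{i,m}}{t},\qquad\text{with equality exactly when } j=p. \tag{1}$$

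Consider row $i$ of $M^r$ under the weights $(s_1,\dots,s_{m-1})$.

- If $i\notin I$, then $M_{i,m}/t<M_{i,m}/s_m<M_{i,j}/s_j$ for all $j<m$. By (1), the unique minimizer is column $p$, and its entry has taken the label of $M_{i,m}$, which is $\sigma(i)$.
- If $i\in I$, then $M_{i,m}/t\ge c_i$ by the choice of $t$. By (1), the entry in column $j(i)$ keeps its value and its label $\sigma(i)$, and is still a minimizer. The only other column that can tie with it is $p$.

Now decrease $s_p$ slightly. This breaks each such tie in favor of $j(i)$ and preserves every unique minimizer. The resulting vector induces $\sigma$ on $M^r$. ∎

For example, writing labels as subscripts,

$$M=\begin{pmatrix}1_1&4_2&4_3\\4_1&1_2&4_3\\4_1&4_2&1_3\end{pmatrix}\qquad\text{has the pivot}\qquad M^1=\begin{pmatrix}1_1&4_2\\1_3&1_2\\(1/4)_3&1_3\end{pmatrix}.$$

The assignment $(1,2,3)$ is induced on $M$ by $(1,1,1)$, and on $M^1$ by $(0.9,\,1)$.

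**Sorting Only Once:** Sorting each two-column matrix from scratch would cost an extra factor of $\log n$. To avoid it, we prepare for each pair $(a,b)\in[k]^2$ a list $L_{a,b}$ of all rows, sorted by $\tau_{i,a}/\tau_{i,b}$.

**Lemma 7.** *Let $M$ be a two-column matrix obtained from $\mathcal T$ by zero or more pivots. Given the lists $L_{a,b}$, its rows can be sorted by $M_{i,1}/M_{i,2}$ in time $O(k^2n)$.*

*Proof.* Every column $x$ that arises during pivoting has the following property:

$$\text{if } x_i \text{ has label } h,\text{ then }\ x_i/\tau_{i,h}\ \ge\ x_{i'}/\tau_{i',h}\ \text{ for all rows } i'. \tag{2}$$

Indeed, the columns of $\mathcal T$ satisfy (2), and a pivot only scales columns and takes entrywise minima of two columns. Scaling clearly preserves (2). For a minimum, apply (2) to the column that supplied entry $i$ and its label. The left side is unchanged, and the right side can only decrease.

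By (2), all entries of a column $x$ with the same label $h$ have the same ratio $x_i/\tau_{i,h}$. So on the rows of $M$ whose two labels are $(a,b)$, the key $M_{i,1}/M_{i,2}$ is a fixed positive multiple of $\tau_{i,a}/\tau_{i,b}$. One pass through $L_{a,b}$ therefore extracts these rows in sorted order. Merge the $k^2$ resulting lists by repeatedly taking the smallest head. The passes and the merge take time $O(k^2n)$. ∎

**The Algorithm:** Prepare the lists $L_{a,b}$, call Search$(\mathcal T)$, and return the schedule given by the saved loads.

> **Search**$(M)$
>
> 1. If $M$ has two columns, sort its rows by Lemma 7 and test the assignments of Lemma 4.
> 2. Otherwise, test the assignment formed by the labels of the last column, and call Search$(M^r)$ for $r=1,\dots,n$.

*Proof of Theorem 1.* By Lemmas 4 and 6 and induction on the number of columns, Search$(M)$ tests every member of $\Sigma(M)$. By Lemma 3, the returned schedule is optimal.

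Preparing the lists takes time $O(k^2n\log n)$. The recursion tree has $n^{k-2}$ leaves, and each takes time $O(k^2n)$ by Lemmas 4 and 7. The tree has at most $kn^{k-2}$ nodes in all, and forming a node's matrix and testing its last column takes time $O(kn)$. The total is $O(k^2n\log n+k^2n^{k-1})$. At any moment we store $O(k^2)$ lists of rows and fewer than $k$ matrices, so the space is $O(k^2n)$. ∎
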